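# A Short Rounding Proof of the Discretization Bounds for Group-Fair Personalized Pricing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Xu, Zhao and Zhou studied pricing for finitely many customers when the price distributions of different groups must be close in total variation. They bounded the revenue lost by replacing a price interval with $l$ equally spaced prices, endpoints included. The loss is $\mathcal O(1/l)$ for Lipschitz demand and $\mathcal O(1/l^2)$ for twice continuously differentiable demand. We derive both bounds from one elementary step: round every price at random to a neighboring grid price, keeping its mean. When the two problems have the same fairness budgets, this gives sharp constants for every $l\ge2$, and it also works for the earth mover's distance. In the original total variation programs, each problem takes its budgets from its own unconstrained optimum. A short second step covers this case for all large $l$. If ties leave the continuous budgets ambiguous, we use the smallest of the resulting optimal values, and we show that arbitrary tie-breaking makes the bounds false.

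## KEYWORDS

personalized pricing, group fairness, statistical parity, randomized rounding

## 1 INTRODUCTION

A seller who tailors prices to customers may be required to offer similar price distributions to different protected groups. With finitely many admissible prices, the best such policy solves a linear program. The program is a good substitute for unrestricted pricing only if the finite price list costs little revenue.

Chen, Xu, Zhao and Zhou [3] give two guarantees of this kind under the total variation distance (TVD). Their Theorem 1 gives a gap of $\mathcal O(1/l)$ for Lipschitz demand, and their Theorem 2 gives $\mathcal O(1/l^2)$ for twice continuously differentiable demand.

This paper proves both theorems by one argument. A rounding rule that treats all customers alike cannot make the groups easier to tell apart, so it preserves fairness. If the rule is also unbiased, the linear term of the revenue loss vanishes. Our contributions are as follows:

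- We give a short, self-contained proof of both theorems. It needs no duality, no optimality conditions for the constrained problem, and no constrained optimal policy. The two rates differ in one line.
- We account for the fact that the discrete and continuous programs of [3] have different right-hand sides. No extra assumption on demand is needed. A convention is needed when ties leave the continuous program ambiguous, and an example shows why.
- We show that neither rate can be improved in general, which addresses a question in the conclusion of [3].
- For the earth mover's distance (EMD), the same rounding gives both rates when the two problems share their budgets. The second-order rate is stated in [3] only for TVD. With separately computed EMD budgets, we obtain $\mathcal O(1/l)$ for Lipschitz demand with strictly unimodal revenue, and show that Lipschitz demand alone is insufficient.

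### 1.1 Related Literature

Three lines of work bear on this paper.

**Fairness in personalized pricing.** Cohen, Elmachtoub and Lei [4] constrain the gap between group prices, Kallus and Zhou [5] study parity of mean prices, and Strack and Yang [8] require identical price distributions. The model and the two TVD rates considered here are due to [3]. That paper places its proofs and its precise EMD statements in an appendix that we have not seen. We therefore cannot compare the arguments line by line or exclude overlap with them. We know of no other proof of its theorems.

**Discretization under statistical parity.** The closest argument we know is that of Agarwal, Dudík and Wu [1, Theorem 1] for fair regression. They round all predictions down to a grid, which preserves their parity constraint at a first-order cost in Lipschitz loss. We follow this pattern with unbiased rounding.

**Unbiased rounding.** The rounding rule is classical. It is the one-dimensional splitting operator of Pagès and Wilbertz [6], who obtain its second-order error by the Taylor argument used below. It is also the categorical projection of Bellemare, Dabney and Munos [2], for which Rowland et al. [7] note that contractivity in the 1-Wasserstein distance is maintained. Our Lemma 1 is an instance of the standard data-processing inequality. We claim none of these tools. Our part is their application to the pricing programs and the comparison of the two budgets.

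Section 2 sets up the model, Section 3 states the results, and Section 4 gives examples. Appendix A states the EMD results. The whole proof of the two main theorems is in Appendix B.1.

## 2 MODEL

### 2.1 Problem Setup

There are $n$ customers, partitioned into nonempty groups $G_1,\dots,G_k$. Prices lie in $I=[a,b]$, where $0<a<b$. Customer $i$ has a continuous demand function $D_i$ and yields revenue $R_i(p)=pD_i(p)$. A price is *optimal for $i$* if it maximizes $R_i$ on $I$. For $l\ge2$, the grid is

$$p_j=a+(j-1)h,\qquad j\in[l],\qquad h=\frac{b-a}{l-1}.$$

A *policy* $f=(f_1,\dots,f_n)$ assigns each customer a Borel probability measure on $I$. It is a *grid policy* if all these measures are supported on the grid. Its revenue and its group price distributions are

$$R(f)=\sum_{i=1}^n\int R_i\,df_i,\qquad \alpha^u=\frac1{|G_u|}\sum_{i\in G_u}f_i .$$

The continuous program in [3] is written with densities. We allow all probability measures because unconstrained optima are typically point masses. For given budgets this can only increase the continuous value, so our upper bounds also cover densities. We write $\mathbf e_y$ for the point mass at $y$.

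### 2.2 Distance Metric and Fairness Measure

**Definition 1.** For probability measures $\mu,\nu$ on $I$, let $\mathrm{TVD}(\mu,\nu)=\frac12|\mu-\nu|(I)$, where $|\sigma|$ is the variation of a signed measure $\sigma$. The *disparity* of a policy $f$ is the array $d(f)$ with entries $d_{uv}(f)=\mathrm{TVD}(\alpha^u,\alpha^v)$.

A *budget* is an array $B=(B_{uv})$ of nonnegative numbers. Arrays are compared entrywise.

### 2.3 Optimization Problems with Group Fairness Constraint

Define

$$V(B)=\sup\{R(f): d(f)\le B\},\qquad V_l(B)=\max\{R(f): d(f)\le B,\ f\text{ a grid policy}\}.\tag{1}$$

Both problems are feasible, since the seller can offer $a$ to everyone. Both values are nondecreasing in $B$.

In [3], the budget is a multiple $\delta\ge0$ of the disparity of an unconstrained optimum. Call a maximizer of $R$ over all policies a *continuous benchmark*, and a maximizer over grid policies a *grid benchmark*. For an arbitrary grid benchmark $g$, the value of program (13) of [3] is

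$$r^l=V_l(\delta\, d(g)).\tag{2}$$

For program (14) of [3], put

$$r^*=\inf\{V(\delta\, d(g^*)) : g^*\text{ a continuous benchmark}\}.\tag{3}$$

Whenever that program has a well-defined value, $r^*$ is that value. This holds, for example, if each customer has a unique optimal price. Otherwise the value depends on a choice that the main text of [3] leaves open, and (3) settles it. Example 2 shows that the choice cannot be arbitrary.

## 3 ALGORITHM AND THEORETICAL RESULTS

### 3.1 Rounding under Total Variation Distance

Given a price $p=p_j+th$ with $j<l$ and $t\in[0,1]$, offer instead the random price

$$Z_p=\begin{cases}p_j&\text{with probability }1-t,\\ p_{j+1}&\text{with probability }t.\end{cases}$$

Then

$$\mathbb E[Z_p-p]=0,\qquad \mathbb E[(Z_p-p)^2]=t(1-t)h^2\le h^2/4.\tag{4}$$

The rule does not depend on the customer, the group or the demand.

### 3.2 Theoretical Results

Lipschitz demand gives Lipschitz revenue, because $I$ is bounded.

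**Theorem 1.** *Suppose every $D_i$ is Lipschitz on $I$. Let $L$ be a common Lipschitz constant of the $R_i$, and put $\eta=Lh/2$.*

*(a) For every $l\ge2$ and every budget $B$, we have $V(B)-V_l(B)\le n\eta$.*

*(b) There is an $l_0$, depending on the demands but not on $\delta$ or the grid benchmark, such that the values (2) and (3) satisfy $r^*-r^l\le n\eta$ for all $l\ge l_0$.*

*In particular, $r^*-r^l\le\mathcal O(1/l)$.*

For smooth demand, the identity $R_i''=2D_i'+pD_i''$ bounds the curvature of revenue.

**Theorem 2.** *Suppose every $D_i$ is twice continuously differentiable on $I$, with $|D_i'|\le C_1$ and $|D_i''|\le C_2$. Let $M=\max_{i,p}|R_i''(p)|\le 2C_1+bC_2$. Then (a) and (b) hold with $\eta=Mh^2/8$. In particular, $r^*-r^l\le\mathcal O(1/l^2)$.*

If the two programs are read as sharing one benchmark, part (a) alone gives both theorems of [3], with no tie convention. Part (b) covers the reading in which each program has its own benchmark. Appendix B.1 contains the proof.

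## 4 EXAMPLES

In both examples $I=[1,2]$.

**Example 1 (The bounds are sharp).** Give all customers the same demand. A single common price is then optimal for every budget, both on the grid and on $I$. Let $l$ be even, so that $3/2$ is at distance $h/2$ from the grid.

- If $D_i(p)=(2-|p-3/2|)/p$, then $L=1$ and the gap is exactly $nh/2$.
- If $D_i(p)=3-p$, then $M=2$ and the gap is exactly $nh^2/4$.

Both theorems therefore hold with equality on these instances.

**Example 2 (Ties cannot be broken arbitrarily).** Let $\delta=1/2$, $G_1=\{1\}$, $G_2=\{2,3\}$, and

$$R_1(p)=2-p,\qquad R_2(p)=p,\qquad R_3(p)=1-(p-1)(p-\sqrt2)^2.$$

The demands $R_i(p)/p$ are smooth and nonnegative. The continuous benchmark with prices $(1,2,\sqrt2)$ has disparity $1$, so it gives budget $1/2$. The prices $(1,2,1)$ meet this budget and earn the unconstrained maximum $4$.

No grid contains $\sqrt2$, so the only grid benchmark is $(1,2,1)$, which gives budget $1/4$. Let $m_i$ be the mean price of customer $i$ under a policy meeting this budget. Since $I$ has length one,

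$$\frac{m_2+m_3}{2}-m_1\le \mathrm{TVD}(\alpha^1,\alpha^2)\le\frac14 .$$

As $m_3\ge1$, this gives $m_2\le 2m_1-1/2$. Averaging with $m_2\le2$ yields $m_2-m_1\le3/4$. The revenue is thus at most $(2-m_1)+m_2+1\le15/4$. With this continuous benchmark, the gap is at least $1/4$ for every $l$.

## 5 CONCLUSION

Both TVD discretization bounds of [3] follow from a rounding rule that is common to all customers and unbiased. The first property preserves fairness, and the second gives the quadratic rate for smooth demand. With shared budgets, the bounds are uniform over instances with given $L$ or $M$. With separately computed budgets and convention (3), they hold beyond a threshold that depends on the instance. It would be useful to estimate this threshold for standard demand models.

## A RESULTS UNDER EARTH MOVER'S DISTANCE

**Definition 2.** $\mathrm{EMD}(\mu,\nu)$ is the infimum of $\mathbb E|P-Q|$ over all couplings $P\sim\mu$, $Q\sim\nu$.

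Call $R_i$ *strictly unimodal* if, for some $t_i\in I$, it is strictly increasing on $[a,t_i]$ and strictly decreasing on $[t_i,b]$.

**Theorem 3.** *Replace TVD by EMD in (1)–(3).*

*(a) Part (a) of Theorems 1 and 2 holds with the same hypotheses and constants.*

*(b) If every $D_i$ is Lipschitz and every $R_i$ is strictly unimodal, then $r^*-r^l\le\mathcal O(1/l)$.*

*(c) There is an instance with Lipschitz demands and unique optimal prices in which $r^*-r^l\ge c/\sqrt l$ for some $c>0$ and infinitely many $l$.*

## B PROOFS

### B.1 Proof of Theorems 1 and 2

Let $w_j(p)=\mathbb P(Z_p=p_j)=\max\{0,1-|p-p_j|/h\}$, so that $\sum_j w_j=1$ on $I$. For any prices $y_1,\dots,y_l\in I$, define

$$T_y\mu=\sum_{j=1}^l\Big(\int w_j\,d\mu\Big)\mathbf e_{y_j}.$$

This operation rounds a price to the grid and then replaces $p_j$ by $y_j$. It acts on a policy customer by customer.

**Lemma 1.** *For every policy $f$, we have $d(T_yf)\le d(f)$.*

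*Proof.* By linearity, $T_yf$ has group distributions $T_y\alpha^u$. For $\sigma=\alpha^u-\alpha^v$,

$$|T_y\sigma|(I)\le\sum_j\Big|\int w_j\,d\sigma\Big|\le\int\sum_jw_j\,d|\sigma|=|\sigma|(I).\qquad\square$$

**Proof of (a).** For every customer $i$ and every $p\in I$,

$$\mathbb E R_i(Z_p)\ge R_i(p)-\eta.\tag{5}$$

In Theorem 1, this holds because $L\,\mathbb E|Z_p-p|\le Lh/2$ by (4) and Cauchy–Schwarz. In Theorem 2, take expectations in Taylor's inequality

$$R_i(Z_p)\ge R_i(p)+R_i'(p)(Z_p-p)-\tfrac M2(Z_p-p)^2$$

and use (4).

Now let $d(f)\le B$ and take $y_j=p_j$. The grid policy $T_yf$ meets the budget by Lemma 1. Integrating (5) against $f_i$ and summing over $i$ gives $R(T_yf)\ge R(f)-n\eta$. Take the supremum over $f$. $\square$

**Proof of (b).** Let $\Delta_i(p)=\max_I R_i-R_i(p)$. If a nonempty set $S$ of customers has no common optimal price, then the continuous function $\max_{i\in S}\Delta_i$ has a positive minimum on $I$. Choose $\varepsilon>0$ below all these finitely many minima, and choose $l_0$ so that $\eta\le\varepsilon$ for $l\ge l_0$.

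Fix $l\ge l_0$ and a grid benchmark $g$. It offers customer $i$ only prices that maximize $R_i$ on the grid. By (5), applied at an optimal price for $i$, these prices satisfy $\Delta_i\le\eta\le\varepsilon$. Hence the customers who are offered $p_j$ with positive probability have a common optimal price $y_j$. If there are no such customers, choose $y_j$ arbitrarily.

The policy $g^*=T_yg$ offers every customer only optimal prices, so it is a continuous benchmark. Lemma 1 gives $d(g^*)\le d(g)$. By monotonicity of $V$ and part (a),

$$r^*\le V(\delta\,d(g^*))\le V(\delta\,d(g))\le V_l(\delta\,d(g))+n\eta=r^l+n\eta.$$

Revenue is bounded, so the finitely many $l<l_0$ are absorbed into the $\mathcal O$-constant. $\square$

### B.2 Proof of Theorem 3

**(a)** Realize the rounding as $Z_p=a+h\lfloor (p-a)/h+U\rfloor$, with a single $U$ uniform on $[0,1)$. Then $Z_p$ is nondecreasing in $p$ and has mean $p$, so $\mathbb E|Z_p-Z_q|=|p-q|$. If $(P,Q)$ is a coupling independent of $U$, then $(Z_P,Z_Q)$ couples the rounded distributions at the same cost. Thus rounding does not increase EMD. Use this fact in place of Lemma 1 in the proof of (a) above.

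**(b)** Let $B^*$ and $B^l$ be the continuous and grid budgets. By strict unimodality, a grid benchmark offers customer $i$ only prices within $h$ of $t_i$. The triangle inequality gives $B^l_{uv}\ge B^*_{uv}-2\delta h$.

Let $\beta$ be the smallest positive entry of $B^*$, or $\infty$ if there is none, and put $\theta=\min\{1,2\delta h/\beta\}$. Then $(1-\theta)B^*\le B^l$. Replacing each $f_i$ by $(1-\theta)f_i+\theta\mathbf e_a$ multiplies each disparity by at most $1-\theta$ and loses at most $\theta nL(b-a)$ in revenue. Hence, by (a),

$$r^*\le V(B^l)+\theta nL(b-a)\le r^l+\tfrac12nLh+\theta nL(b-a)=r^l+\mathcal O(h).$$

**(c)** Take $I=[1,2]$, $\delta=1/2$, and two groups with one customer each. Let $t=4/3$, $s_m=4^{-4^m}/3$ for $m\ge1$, and $F=\{t\}\cup\{t-s_m:m\ge1\}$. Put

$$R_1(p)=2-p,\qquad R_2(p)=2-\Delta(p),\qquad \Delta(p)=\operatorname{dist}(p,F)+(p-t)^4.$$

The demands are Lipschitz and the unique optimal prices are $1$ and $t$. The continuous budget is therefore $1/6$.

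Consider the grid with $h=9s_m^2$. It contains $t-s_m$, where $\Delta=h^2/81$. The point $t$ is at distance $h/3$ from the grid, and $s_{m+1}=h^2/3$. So every grid price above $t-s_m/2$ is at distance at least $h/4$ from $F$, and is worse for customer 2 than $t-s_m$. The grid budget is thus at most $1/6-s_m/4$.

The function $V$ is concave, because revenue is linear and EMD is convex under mixing. The supremum defining $V(1/6)$ is attained, by weak compactness. The unique unconstrained optimum has disparity $1/3$, so $\gamma=V(1/3)-V(1/6)>0$. Concavity now gives

$$r^*-r^l\ge V(1/6)-V(1/6-s_m/4)\ge\tfrac32\gamma s_m=\tfrac12\gamma\sqrt h\ge\frac{\gamma}{2\sqrt l}.\qquad\square$$
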